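\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}

\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\Ag}{\mathbb A}
\newcommand{\Lam}{\boldsymbol\Lambda}
\newcommand{\Pol}{\mathsf{Pol}(\Lam)}
\newcommand{\Tr}{\mathtt{True}}

\begin{document}

\title{Common Knowledge on the Continuum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polytopological $\sf PDL$ gives each agent a topology on a common set of worlds and interprets her modality by the Cantor derivative.
We ask what its logic becomes when there are finitely many agents and every topology is Polish.
Although no relation between the topologies is assumed, the agents interact: if there are no isolated points, they cannot agree to disagree.
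We show that one family of axioms, a modal form of the Cantor--Bendixson theorem, accounts for all the interaction.
This yields complete axiomatisations when each agent ranges over all Polish spaces, or over the copies of Cantor space, of Baire space, or of a given Euclidean space.
For a fixed set of at least two agents, these logics are not finitely axiomatisable, but they are {\sc ExpTime}-complete, as is the full $\mu$-calculus over the same classes.
\end{abstract}

\section{Introduction}

Much of the appeal of topological semantics comes from completeness theorems for familiar spaces.
The first is due to McKinsey and Tarski~\cite{MT}: if $\Diamond$ denotes closure, the logic of the real line is $\sf S4$.
The Cantor derivative makes finer distinctions.
Its logic is $\sf KD4$ on Cantor space, $\mathsf{KD4G}_2$ on the line and $\mathsf{KD4G}_1$ in higher dimensions~\cite{Sh90,Sh00,LB}.
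Fixed points were added, still for a single topology, by Goldblatt and Hodkinson~\cite{GH} and by Baltag, Bezhanishvili and Fern\'andez-Duque~\cite{BBF}.

Epistemic applications call for one topology per agent.
Interior then models knowledge, the dual of the derivative models belief~\cite{St}, and common knowledge is the interior operator of the intersection of the topologies~\cite{vBS}.
Pearce and Uridia~\cite{PU} showed that the usual logic of common belief for two $\sf K4$ agents is complete for a class of bitopological spaces.
Recently, Di\'eguez and Fern\'andez-Duque~\cite{DF} introduced a polytopological $\sf PDL$.
They proved it decidable over closure spaces and over $T_D$ derivative spaces, where it is the logic of several unrelated transitive relations.
They also showed that over arbitrary derivative spaces two agents can force a model to be infinite, which one agent cannot do.

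The last result suggests that unrelated topologies can still constrain one another, because they must agree on the cardinality of every set.
We ask what this means for the classical spaces above.
\emph{What is the logic of several agents, each of whom sees the set of worlds as a Polish space, for example as a copy of the real line?}
It is not obtained by putting the single-agent logics together.
A discrete subset of a Polish space is countable, while a non-empty perfect one is not, and the derivative can express both properties.
For instance, two agents whose spaces are copies of $\mathbb R$ cannot have common knowledge that they hold opposite beliefs, whereas with copies of $\mathbb Q$ they can.
This resembles Aumann's agreement theorem~\cite{Au}, but involves no prior.

We answer the question for finitely many agents, each of whom ranges over all Polish spaces, or over the copies of one of $2^\omega$, $\omega^\omega$, $\mathbb R$, $\mathbb R^2,\dots$
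The logic is axiomatised by $\sf PDL$, the single-agent axioms, and one family of interaction axioms.
It is the logic of those finite frames for the single-agent axioms in which every non-degenerate cluster of every agent contains a point that is reflexive for \emph{all} agents.
It is also the logic of a single space whose topologies have the same Borel sets.
The last two descriptions remain true for the full $\mu$-calculus.
For a fixed set of at least two agents, validity is {\sc ExpTime}-complete in both languages, and the $\sf PDL$ logic has no finite axiomatisation.

The closest earlier results on particular spaces concern products.
With closure semantics, the horizontal and vertical topologies yield the fusion of two copies of $\sf S4$ on $\mathbb Q\times\mathbb Q$~\cite{BBCS}, but a larger logic on $\mathbb R\times\mathbb R$~\cite{Kr}.
There the two topologies are tied together by the product structure.
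In our setting closure semantics shows no interaction (Corollary~\ref{corClosure}).
Our axioms combine L\"ob's axiom with a scheme like that of Hughes~\cite{Hu} for frames in which every world sees a reflexive one.
In relational models of belief, the connection between agreement and worlds at which nobody errs was studied by Bonanno and Nehring~\cite{BN}.

\paragraph{Layout}
Section~\ref{secSpaces} collects what we need about a single Polish space.
Section~\ref{secSyntax} sets up the languages and the new axioms.
In Section~\ref{secEmbed} we realise finite frames topologically, and in Section~\ref{secComp} we prove completeness and rule out finite axiomatisations.
Section~\ref{secMu} treats the $\mu$-calculus, and Section~\ref{secDec} determines the complexity.
Some open questions close the paper.

\section{Polish derivative spaces}\label{secSpaces}

A \emph{punctured neighbourhood} of a point $x$ is a set $U\setminus\{x\}$, where $U$ is open and $x\in U$.
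The \emph{Cantor derivative} $d(A)$ consists of the points all of whose punctured neighbourhoods meet $A$.
In a $T_1$ space punctured neighbourhoods are open, so sets with the same closure have the same derivative.
A space is \emph{perfect} if it has no isolated points, and \emph{Polish} if it is separable and completely metrisable.
We use the following classical facts~\cite{Ke}.

\begin{itemize}
\item[(P1)] In a Polish space, discrete subspaces are countable, and the difference of two closed sets is again Polish.
\item[(P2)] A non-empty perfect Polish space is uncountable. Hence every point of a countable Polish space has a Cantor--Bendixson rank, an ordinal which exceeds the ranks of all points in some punctured neighbourhood.
\item[(P3)] Any two uncountable Borel subsets of Polish spaces are Borel isomorphic.
\end{itemize}

The \emph{logic} of a space is the set of unimodal formulas valid on it when $\Diamond$ is read as $d$.
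Metric spaces validate $\mathsf{K4}=\mathsf K+(\Diamond\Diamond p\to\Diamond p)$, and the perfect ones are those validating $\mathsf{KD4}=\mathsf{K4}+\Diamond\top$.
For $n\geq1$, the logic $\mathsf{KD4G}_n$ adds the axiom
\[
\mathsf G_n:\qquad \Box\bigvee_{i=0}^n(Q_i\wedge\Box Q_i)\to\bigvee_{i=0}^n\Box\neg Q_i,
\qquad\text{where }Q_i=p_i\wedge\bigwedge_{j\neq i}\neg p_j .
\]
We call $\sf K4$, $\sf KD4$ and the logics $\mathsf{KD4G}_n$ \emph{basic}.

In a transitive Kripke frame $(W,R)$ we write $R(w)$ for the set of successors of $w$.
The frame validates $\mathsf G_n$ iff every $R(w)$, viewed as an undirected graph, has at most $n$ connected components (see~\cite{GH}).
If $wRw$, there is just one.
The \emph{cluster} of $w$ is $\{w\}\cup\{v:wRvRw\}$.
It is \emph{degenerate} if $w$ is irreflexive.

\begin{definition}[cf.~\cite{BEG}]
A \emph{d-morphism} from a space $X$ to a finite frame $(W,R)$ is a map $f\colon X\to W$ such that, for all $x\in X$ and $v\in W$, we have $x\in d(f^{-1}(v))$ iff $f(x)Rv$.
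\end{definition}

Equivalently, $f^{-1}$ commutes with $\Diamond$.
So if $f$ is onto, every formula satisfiable on the frame is satisfiable on $X$.
The usual Jankov--Fine formulas give a converse.

\begin{lemma}\label{lemJF}
If the logic of a space $X$ is a basic logic $\Lambda$, then every finite rooted $\Lambda$-frame is the image of an open subspace of $X$ under a d-morphism.
\end{lemma}

\begin{proof}
Let the frame be $(W,R)$, with root $r$, and take atoms $p_w$ for $w\in W$.
Let $\theta$ say that exactly one $p_w$ holds, that $p_w\to\Diamond p_v$ if $wRv$, and that $p_w\to\neg\Diamond p_v$ otherwise.
The formula $p_r\wedge\theta\wedge\Box\theta$ is satisfiable on the frame, hence on $X$.
The truth set $U$ of $\theta\wedge\Box\theta$ is open.
Sending $x\in U$ to the $w$ such that $x$ satisfies $p_w$ defines a d-morphism.
Its image contains $r$ and is closed under successors.
\end{proof}

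\begin{definition}
A Polish space is \emph{ample} for a basic logic $\Lambda$ if it validates $\Lambda$ and has infinitely many pairwise disjoint open subspaces whose logic is exactly $\Lambda$.
\end{definition}

\begin{exam}[the classical spaces]\label{exClassical}
Shehtman~\cite{Sh90} proved that the logic of Cantor space and of Baire space is $\sf KD4$, and that the logic of $\mathbb R^n$ is $\mathsf{KD4G}_1$ for $n\geq2$.
The logic of $\mathbb R$ is $\mathsf{KD4G}_2$~\cite{Sh00,LB}.
Each of these spaces contains infinitely many disjoint open copies of itself, so it is ample for its logic.
\end{exam}

\begin{exam}[an ample space for $\sf K4$]\label{exK4}
Given a finite rooted transitive frame $F$, add a new reflexive point seen by all others.
By Lemma~\ref{lemJF}, an open subset $U$ of Cantor space maps onto the resulting frame.
The preimage $P_F$ of $F$ is closed in $U$, hence Polish, and the map restricts to a d-morphism from $P_F$ onto $F$.
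Since $\sf K4$ has the finite model property, the topological sum of $\aleph_0$ copies of each $P_F$ is ample for $\sf K4$.
\end{exam}

\section{Syntax and Semantics}\label{secSyntax}

Fix a finite non-empty set $\Ag$ of agents.
The language $\mathcal L^*$ of~\cite{DF} has formulas and programs
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\dm\alpha\varphi,
\qquad
\alpha::=a\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*,
\]
where $p$ is an atom and $a\in\Ag$.
We write $[\alpha]$ for $\neg\dm\alpha\neg$, and $C_{ab}$ for the common knowledge operator $[(a\cup b)^*]$.

A \emph{polytopological space} is a set $X$ with a topology $\mathcal T_a$ for each agent.
We denote its derivative by $d_a$.
A valuation assigns an arbitrary subset of $X$ to each atom.
The program $a$ denotes $d_a$, the operations $;$ and $\cup$ denote composition and pointwise union of operators, and $\val{\alpha^*}(Y)$ is the least $Z\supseteq Y$ with $\val\alpha(Z)\subseteq Z$.
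Then $\val{\dm\alpha\varphi}=\val\alpha(\val\varphi)$.
In particular, $a^*$ denotes closure in $\mathcal T_a$.
The language $\mathcal L^\mu$ of the $\mu$-calculus has the modalities $\dm a$, $[a]$ and least and greatest fixed points of positive formulas.
It subsumes $\mathcal L^*$.
On Kripke frames both languages have their usual meaning.

For the rest of the paper, fix a family $\Lam=(\Lambda_a)_{a\in\Ag}$ of basic logics.
A \emph{Polish $\Lam$-space} is a polytopological space in which each $(X,\mathcal T_a)$ is Polish and validates $\Lambda_a$.
If $\Lambda_a=\sf K4$, the second requirement is vacuous.
A \emph{$\Lam$-frame} is a frame $(W,(R_a)_{a\in\Ag})$ in which each $(W,R_a)$ validates $\Lambda_a$.

\begin{exam}[agreeing to disagree]\label{exDisagree}
Split a countable set $X$ into infinite parts $A$ and $B$, and let $\val q=A$.
Obtain $\mathcal T_a$ by identifying $X$ with $\mathbb Q$ so that $B$ becomes $\mathbb Z$, and $\mathcal T_b$ by identifying it with $\mathbb Q$ so that $A$ becomes $\mathbb Z$.
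Then $[a]q\wedge[b]\neg q$ holds everywhere, and so it is common knowledge.
These topologies are perfect, separable and metrisable.
For a perfect and completely metrisable example, replace $\mathbb Q$ and $\mathbb Z$ by $\mathbb R\times D$ and $\mathbb Z\times D$, where $D$ is discrete and $A$, $B$, $D$ have the size of the continuum.
\end{exam}

Separability and completeness together exclude this behaviour.
For $n\geq1$, let
\[
\Tr_n:=\bigwedge_{i=1}^n\bigwedge_{b\in\Ag}([b]q_i\to q_i),
\]
which says that no agent wrongly believes any of $q_1,\dots,q_n$.
The \emph{Cantor--Bendixson axioms} are
\[
\mathsf{CB}_{a,n}:\qquad \dm ap\wedge[a](p\to\dm ap)\ \to\ \dm a(\dm ap\wedge\Tr_n).
\]
Note that the antecedent is the negation of L\"ob's axiom.

\begin{definition}
The logic $\Pol$ extends the standard axiomatisation of test-free $\sf PDL$~\cite[Section~4.8]{BRV} by the axioms of $\Lambda_a$ for each agent $a$ and by all $\mathsf{CB}_{a,n}$.
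Its rules are modus ponens, necessitation and substitution.
\end{definition}

\begin{lemma}\label{lemSound}
$\Pol$ is sound for Polish $\Lam$-spaces.
\end{lemma}

\begin{proof}
The axioms and rules of $\sf PDL$ are sound on all polytopological spaces~\cite[Section~4]{DF}, so we consider $\mathsf{CB}_{a,n}$.
The truth set of $[b]q_i\wedge\neg q_i$ is discrete in $\mathcal T_b$.
Hence $\Tr_n$ fails at only countably many points.

Let $x$ satisfy the antecedent.
Then $p\to\dm ap$ holds throughout every sufficiently small $a$-open neighbourhood $V$ of $x$.
The set $Y=V\cap d_a\val p$ contains $x$ and is closed in $V$.
Each of its points is a limit point of $V\cap\val p$, which is a subset of $Y$.
Thus $Y$ is a non-empty perfect Polish space, and so it contains a point other than $x$ which satisfies $\Tr_n$.
\end{proof}

\begin{corollary}
If all topologies are Polish and $\mathcal T_a$ is perfect, then $\neg C_{ab}([a]q\wedge[b]\neg q)$ is valid.
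\end{corollary}

\begin{proof}
Substituting $\top,q,\neg q$ for $p,q_1,q_2$ in $\mathsf{CB}_{a,2}$ gives $\dm a\neg([a]q\wedge[b]\neg q)$.
\end{proof}

The relational counterpart of the new axioms is as follows.

\begin{definition}
A point $w$ of a frame is \emph{truthful} if $wR_aw$ for every $a\in\Ag$.
A frame is \emph{admissible} if it is a finite $\Lam$-frame and, for every $a$, each non-degenerate $R_a$-cluster contains a truthful point.
\end{definition}

\section{Embedding finite frames}\label{secEmbed}

We realise an admissible frame for each agent separately, and then identify the resulting spaces fibre by fibre.
For this the fibres must have matching cardinalities.
We make them uncountable over truthful points and countable over the others.

\begin{lemma}\label{lemResize}
Let $(W,(R_a)_{a\in\Ag})$ be admissible and let $a\in\Ag$.
Suppose that a Polish space $U$ has a d-morphism $f$ onto $(W,R_a)$ with infinite fibres.
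Then it has one whose fibre over $w$ is an uncountable Borel set if $w$ is truthful, and is countably infinite otherwise.
\end{lemma}

\begin{proof}
Let $K$ be an $R_a$-cluster and $Y=f^{-1}(K)$.
Let $D$ consist of $K$ and its predecessors.
Both $D$ and $D\setminus K$ are closed under predecessors, so their preimages are closed.
Hence $Y$ is Borel and Polish.

If $K=\{w\}$ is degenerate, then $w$ is not truthful.
Also $Y\cap d(Y)=\varnothing$, so $Y$ is discrete and therefore countably infinite.
We put $Y_w=Y$.

Otherwise $Y$ is perfect, and $f^{-1}(w)$ is dense in $Y$ for each $w\in K$.
All non-empty open subsets of $Y$ are uncountable, so we can choose pairwise disjoint countably infinite dense sets $Y_w\subseteq Y$ for $w\in K$.
The rest of $Y$ is an uncountable Borel set, and $K$ has at least one truthful point.
Using (P3), split this rest into uncountable Borel sets, one for each truthful $w\in K$, and add them to the corresponding $Y_w$.

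Let $g$ be the map with fibres $Y_w$.
For each $v$, the sets $g^{-1}(v)$ and $f^{-1}(v)$ have the same closure, hence the same derivative.
For each $x$, the points $g(x)$ and $f(x)$ lie in the same cluster, hence have the same successors.
So $g$ is a d-morphism.
\end{proof}

\begin{theorem}\label{thmEmbed}
For each agent $a$, let $P_a$ be ample for $\Lambda_a$.
There is a polytopological space $\mathcal X=(X,(\mathcal T_a)_{a\in\Ag})$ such that
\begin{enumerate}
\item $(X,\mathcal T_a)$ is homeomorphic to $P_a$ for each $a$;
\item all the $\mathcal T_a$ have the same Borel sets;
\item every $\mathcal L^\mu$-formula satisfiable on an admissible frame is satisfiable on $\mathcal X$ under a Borel valuation.
\end{enumerate}
\end{theorem}

\begin{proof}
List the admissible frames, up to isomorphism, with disjoint domains $W_0,W_1,\dots$
Fix $a$.
Choose pairwise disjoint open subspaces of $P_a$ with logic $\Lambda_a$: infinitely many for each $w\in\bigcup_kW_k$, and one spare.
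In each subspace assigned to $w$, apply Lemma~\ref{lemJF} to the $R_a$-subframe generated by $w$.
Taking unions, we get disjoint open sets $U_{a,k}$ and d-morphisms from $U_{a,k}$ onto $(W_k,R_a)$ with infinite fibres.
Adjust these maps by Lemma~\ref{lemResize}.
The remainder $P_a\setminus\bigcup_kU_{a,k}$ is closed.
It is also uncountable, since by Lemma~\ref{lemJF}, applied to a reflexive point, the spare subspace has a non-empty perfect open subset.

Each $P_a$ is now partitioned into countably many Borel sets, namely the remainder and one fibre for each $w\in\bigcup_kW_k$.
Each part is countably infinite or uncountable, and which of these holds does not depend on $a$.
By (P3), there are Borel isomorphisms between the spaces $P_a$ that match corresponding parts.
Use them to transfer all the topologies to one set $X$.
This gives 1 and 2.

For each $k$, the sets $U_{a,k}$ become a single set $U$ which is open for all agents.
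The maps become a single surjection $f\colon U\to W_k$ with Borel fibres, which is a d-morphism for all agents.
Pull back a valuation on $W_k$ along $f$.
Both $Y\mapsto Y\cap U$ and $f^{-1}$ commute with complements, arbitrary unions and all modalities, and hence with the ordinal approximations of fixed points.
By induction, a formula holds at $x\in U$ iff it holds at $f(x)$.
\end{proof}

In particular, the McKinsey--Tarski theorem extends to several agents with no new axioms.

\begin{corollary}\label{corClosure}
Suppose that agents occur in $\varphi\in\mathcal L^*$ only in the form $a^*$.
If $\varphi$ is satisfiable on some polytopological space, then it is satisfiable on $\mathcal X$.
\end{corollary}

\begin{proof}
By the finite model property for closure spaces~\cite[Theorem~4.1]{DF}, $\varphi$ is satisfiable on a finite frame whose relations are preorders.
Such frames are admissible.
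\end{proof}

\section{Completeness Results}\label{secComp}

We begin with a device for making a finite model validate $\mathsf G_n$, which will be used twice.
As in the single-agent filtrations of~\cite{Sh90,GH}, the idea is to describe components by the final clusters they contain.
Suppose that $\Lambda_a=\mathsf{KD4G}_n$ and that $O$ is a finite set of formulas.
Let $\Gamma_a(O)$ consist of $\bigvee_{o\in O}\dm ao$ and of all instances of $\mathsf G_n$ for $a$ in which each $p_i$ is replaced by $\bigvee_{o\in O_i}\dm ao$ for some $O_i\subseteq O$.

\begin{lemma}\label{lemConn}
Suppose that $\Gamma_a(O)$ holds throughout a Kripke model in which $R_a$ is transitive.
Suppose also that for each $o\in O$ there is a point $z_o$ such that $wR_az_o$ whenever $w$ satisfies $o$.
Then $(W,R_a)$ validates $\mathsf G_n$.
\end{lemma}

\begin{proof}
Otherwise some $R_a(w)$ splits into non-empty sets $V_0,\dots,V_n$, each closed under successors.
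Put $O_i=\{o:z_o\in V_i\}$.
A point $v\in V_i$ satisfies $\dm ao$ for at least one $o$.
For every such $o$ we have $vR_az_o$, so $o\in O_i$.
Thus, in the instance of $\mathsf G_n$ given by $O_0,\dots,O_n$, the formula $Q_i$ holds throughout $V_i$.
This instance fails at $w$.
\end{proof}

Now fix a $\Pol$-consistent formula $\varphi$.
Let $\Sigma_0$ be the Fischer--Ladner closure, including single negations, of $\varphi$ and the formulas $\dm a\top$.
By an \emph{$a$-diamond} we mean a formula $\dm a\psi$.
For each agent $a$ with $\Lambda_a=\mathsf{KD4G}_n$, let $O_a$ be the set of formulas $\delta\wedge[a]\delta$, where $\delta$ is a conjunction specifying a truth value for every $a$-diamond in $\Sigma_0$.
Let $\Sigma$ be the closure of $\Sigma_0$ together with these sets $\Gamma_a(O_a)$.

\begin{lemma}\label{lemColours}
If $\Lambda_a=\mathsf{KD4G}_n$, then all members of $\Gamma_a(O_a)$ are provable, and each $o\in O_a$ provably decides every $a$-diamond in $\Sigma$.
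\end{lemma}

\begin{proof}
In a serial transitive model, the set of true $a$-diamonds from $\Sigma_0$ can only shrink along $R_a$.
Among the successors of a given point, one at which this set is minimal satisfies a member of $O_a$.
So $\bigvee_{o\in O_a}\dm ao$ is provable, by the completeness of $\sf KD4$.
The other members of $\Gamma_a(O_a)$ are instances of axioms.

Every $a$-diamond in $\Sigma$ is built from $a$-diamonds in $\Sigma_0$ by Booleans and $\dm a$.
Since $o\to[a]o\wedge\dm a\top$ is provable, induction shows that $o$ decides all formulas built in this way.
\end{proof}

A \emph{type} is a maximal consistent subset $t$ of $\Sigma$.
We write $\hat t$ for its conjunction and $D_a(t)$ for the set of its $a$-diamonds.
Put $t\sqsubset_au$ if, for all $\dm a\psi\in\Sigma$,
\[
\psi\in u\text{ or }\dm a\psi\in u\quad\Longrightarrow\quad\dm a\psi\in t .
\]
This relation is transitive, depends on $t$ only through $D_a(t)$, and implies $D_a(u)\subseteq D_a(t)$.
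It holds whenever $\hat t\wedge\dm a\hat u$ is consistent.
The argument of Kozen and Parikh~\cite{KP} (see also~\cite[Section~4.8]{BRV}) therefore gives, for all $\dm\alpha\psi\in\Sigma$,
\begin{equation}\label{eqPath}
\dm\alpha\psi\in t\iff\text{some $\alpha$-path leads from $t$ to a type containing $\psi$.}
\end{equation}
Here an \emph{$\alpha$-path} follows the relations $\sqsubset_a$ and spells a word of the regular expression $\alpha$.

The frame of types need not be admissible.
Call two types \emph{$a$-equivalent} if they have the same $D_a$.
An equivalence class, or \emph{$a$-class}, is \emph{large} if it contains a type which is truthful for the relations $\sqsubset_b$, and \emph{small} otherwise.
If $t\sqsubset_au\sqsubset_at'$ and $t,t'$ belong to one $a$-class, then so does $u$.
The new axioms allow us to leave any small class.

\begin{lemma}\label{lemExit}
If $t$ lies in a small $a$-class $K$ and $\dm a\psi\in t$, then $t\sqsubset_au$ for some $u\notin K$ with $\psi\in u$.
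\end{lemma}

\begin{proof}
Let $\kappa=\bigvee_{u\in K}\hat u$.
Let $\tau$ be the instance of $\Tr_n$ in which the $q_i$ run through the negations of the members of $\Sigma$.
It implies $\chi\to\dm b\chi$ for all $\chi\in\Sigma$ and $b\in\Ag$, so only truthful types are consistent with $\tau$.

Suppose that $\kappa\to\dm a\kappa$ is provable.
By $\mathsf{CB}_{a,n}$, so is $\kappa\to\dm a(\dm a\kappa\wedge\tau)$.
Hence $\hat t\wedge\dm a(\hat u\wedge\dm a\hat t'\wedge\tau)$ is consistent for some type $u$ and some $t'\in K$.
Then $u$ is truthful and $t\sqsubset_au\sqsubset_at'$.
So $u\in K$, which is impossible as $K$ is small.

Thus $\hat t'\wedge[a]\neg\kappa$ is consistent for some $t'\in K$.
Since $\dm a\psi\in t'$, there is a type $u\notin K$ containing $\psi$ such that $\hat t'\wedge\dm a\hat u$ is consistent.
Then $t'\sqsubset_au$, and so $t\sqsubset_au$.
\end{proof}

\begin{lemma}\label{lemComplete}
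The formula $\varphi$ is satisfiable on an admissible frame.
\end{lemma}

\begin{proof}
If a type contains $\dm{\alpha_1}\cdots\dm{\alpha_k}\psi$, then by~\eqref{eqPath} some $(\alpha_1;\dots;\alpha_k)$-path leads from it to a type containing $\psi$.
There are finitely many such cases, so we can choose these paths with length at most some $N$.
Let $W$ be the set of pairs $(t,i)$, where $t$ is a type and $0\leq i\leq N$.
An atom holds at $(t,i)$ iff it belongs to $t$.
Put $(t,i)R_a(u,j)$ iff
\[
t\sqsubset_au,\quad\text{and $j<i$ if $t$ and $u$ lie in the same small $a$-class.}
\]
These relations are transitive, by the remark preceding Lemma~\ref{lemExit}.

\emph{Clusters.}
If $(t,i)$ is $R_a$-reflexive, then $t\sqsubset_at$ and the $a$-class of $t$ is large.
Let $z$ be a truthful type in this class.
From $D_a(t)=D_a(z)$ we get $t\sqsubset_az\sqsubset_at$, so $(z,0)$ lies in the $R_a$-cluster of $(t,i)$.
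It is truthful, since all classes containing $z$ are large.

\emph{Truth.}
We show by induction that $\chi\in\Sigma$ holds at $(t,i)$ iff $\chi\in t$.
Only the case $\chi=\dm\alpha\psi$ needs attention.
Paths in $W$ project to paths of types, so~\eqref{eqPath} gives one direction.
For the other, let $\chi\in t$ and take a path as in~\eqref{eqPath}.
If it is empty we are done, so assume that it is not.
Induction on $\alpha$ shows that its non-empty words form a finite union of languages $a;\alpha_1;\dots;\alpha_k$, with $k\geq 0$, such that $\dm a\dm{\alpha_1}\cdots\dm{\alpha_k}\psi\in\Sigma$.
By~\eqref{eqPath}, one of these formulas belongs to $t$.
Choose $u$ with $t\sqsubset_au$ and $\dm{\alpha_1}\cdots\dm{\alpha_k}\psi\in u$.
If the $a$-class of $t$ is small, Lemma~\ref{lemExit} lets us choose $u$ outside it.
In either case $(t,i)R_a(u,N)$.
The path of length at most $N$ chosen for $u$ lifts to a path from $(u,N)$, by decreasing the second coordinate at every step.
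So $\chi$ holds at $(t,i)$.

\emph{The single-agent axioms.}
It follows that $\varphi$ is satisfied, and that $R_a$ is serial if $\Lambda_a\neq\sf K4$.
Let $\Lambda_a=\mathsf{KD4G}_n$.
By Lemma~\ref{lemColours}, $\Gamma_a(O_a)$ holds everywhere.
Suppose that $o\in O_a$ holds at some point.
As $R_a$ is finite, serial and transitive, this point has a reflexive successor $z_o=(u,j)$, which also satisfies $o$.
Then $u\sqsubset_au$ and the $a$-class of $u$ is large.
Any $(t,i)$ satisfying $o$ has $D_a(t)=D_a(u)$ by Lemma~\ref{lemColours}, so $(t,i)R_az_o$.
If $o$ holds nowhere, choose $z_o$ arbitrarily.
Lemma~\ref{lemConn} now applies.
\end{proof}

\begin{theorem}\label{thmPDL}
Let $P_a$ be ample for $\Lambda_a$ for each $a$, and let $\mathcal X$ be given by Theorem~\ref{thmEmbed}.
For $\varphi\in\mathcal L^*$, the following are equivalent:
\begin{enumerate}
\item $\varphi$ is provable in $\Pol$;
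\item $\varphi$ is valid on all Polish $\Lam$-spaces;
\item $\varphi$ is valid on all spaces in which each $(X,\mathcal T_a)$ is homeomorphic to $P_a$;
\item $\varphi$ holds throughout $\mathcal X$ under every Borel valuation;
\item $\varphi$ is valid on all admissible frames.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lemSound} gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate.
Theorem~\ref{thmEmbed} gives $4\Rightarrow5$, and Lemma~\ref{lemComplete} gives $5\Rightarrow1$.
\end{proof}

By Examples~\ref{exClassical} and~\ref{exK4}, this covers all classes named in the introduction.
For instance, there is a Borel permutation of $\mathbb R$ such that the Euclidean topology and its image have exactly the logic $\mathsf{Pol}(\mathsf{KD4G}_2,\mathsf{KD4G}_2)$.
With one agent every finite $\Lam$-frame is admissible.
With more, infinitely many axioms are needed.

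\begin{theorem}
If there are at least two agents, then $\Pol$ is not axiomatisable over $\sf PDL$ by finitely many formulas.
\end{theorem}

\begin{proof}
Suppose that it is, and let $\theta$ be the conjunction of the axioms.
Let $\Sigma$ be the Fischer--Ladner closure of $\theta$, and let $N>2^{|\Sigma|}$.
Fix an agent $b$ and define a frame $F$ on $\{0,\dots,N\}$ as follows.
Put $iR_bj$ iff $j<i$ or $i=j=0$.
For every $a\neq b$, let $R_a$ be the equivalence relation with classes $\{0\}$ and $\{1,\dots,N\}$.
If $p$ holds everywhere and $q_i$ fails only at $i$, then $\mathsf{CB}_{a,N}$ fails at $1$ for $a\neq b$.
To reach a contradiction, it suffices to show that $F$ validates $\theta$.

Given any valuation, choose $1\leq j<i\leq N$ which agree on $\Sigma$, and form $F'$ by adding $(i,i)$ to $R_b$.
In $F'$ the points $0$ and $i$ are truthful, and one of them lies in each non-degenerate cluster.
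So $F'$ is admissible even when all agents are assigned $\mathsf{KD4G}_1$.
Theorem~\ref{thmEmbed}, applied to copies of $\mathbb R^2$, and Lemma~\ref{lemSound} show that $F'$ validates $\theta$.

Evaluate formulas in $F$ for the moment.
For each edge of $F'$ from $x$ to $y$, labelled $c$, and each $\dm c\psi\in\Sigma$, if $\psi$ holds at $y$ then $\dm c\psi$ holds at $x$.
For the new edge this is because $j$ agrees with $i$.
Induction extends this property from agents to programs.
Since $F'$ has all the edges of $F$, induction on formulas now shows that the two models agree on $\Sigma$.
Hence $\theta$ holds throughout $F$.
\end{proof}

\section{The $\mu$-calculus}\label{secMu}

The $\mu$-calculus can define further sets which must be countable, such as the scattered part of a given set.
One might therefore expect it to impose further conditions on frames.
We show that it does not.
Following Kozen's proof of the finite model property~\cite{Ko}, we annotate points with ordinals and select finitely many of them by Dickson's lemma: in the coordinatewise order, every set of $k$-tuples of ordinals has finitely many minimal elements, and each of its members lies above one of them.

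\begin{definition}
Let $X$ be a polytopological space and $h$ an ordinal-valued function on $X$.
A relation $R_a$ on $W\subseteq X$ \emph{respects} $h$ if, for all $w\in W$ and all ordinals $\xi$:
\begin{itemize}
\item[(R1)] if $w\in d_a\{x:h(x)\leq\xi\}$, then $h(v)\leq\xi$ for some $v\in R_a(w)$;
\item[(R2)] if $h\leq\xi$ on a punctured $a$-neighbourhood of $w$, then $h(v)\leq\xi$ for all $v\in R_a(w)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lemSig}
Let $\varphi\in\mathcal L^\mu$ hold at $x_0$ in a polytopological model on $X$.
There is a finite tuple $s$ of ordinal-valued functions on $X$ with the following property.
If $x_0\in W\subseteq X$ and each relation of a frame on $W$ respects each member of $s$, then $\varphi$ holds at $x_0$ in this frame under the inherited valuation.
\end{lemma}

\begin{proof}
We use the signatures of Streett and Emerson~\cite{SE}.
Put $\varphi$ in negation normal form, with distinct bound variables $Z_1,\dots,Z_m$, outer ones being listed first.
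Let $\psi_i$ be the body of the binder of $Z_i$.
Given an $m$-tuple $\xi$ of ordinals below $\max(|X|,\aleph_0)^+$, interpret $Z_1,\dots,Z_m$ in turn.
A $\mu$-variable $Z_i$ denotes the $\xi_i$-th approximation of the least fixed point of $\psi_i$, and a $\nu$-variable denotes the greatest fixed point.
For a subformula $\psi$, let $s_\psi(x)$ be the lexicographically least $\xi$ which makes $\psi$ true at $x$, or $\infty$ if there is none.
These values are well-ordered, with $\infty$ on top, so we may regard them as ordinals.
Let $s$ consist of the functions $s_\psi$.

Play the evaluation game on $W$ from $(x_0,\varphi)$, and call $s_\psi(w)$ the signature of the position $(w,\psi)$.
Initially it is not $\infty$.
At disjunctions, and by (R1) at diamonds, the verifier can move without increasing it.
At conjunctions, and by (R2) at boxes, the refuter cannot increase it.
A move to $\psi_i$ from $Z_i$ or from its binder keeps the signature different from $\infty$, and does not increase its initial segment of length $i-1$.
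If the move is from a $\mu$-variable $Z_i$, the initial segment of length $i$ strictly decreases.
Hence any literal reached is true, and in an infinite play the outermost variable unfolded infinitely often is not a $\mu$-variable.
So the verifier wins.
\end{proof}

For a finite tuple $h$ of ordinal-valued functions, let $\ell_ah(x)$ be the least tuple $\xi$ such that $h\leq\xi$ on some punctured $a$-neighbourhood of $x$.
Tuples are compared coordinatewise, and the least one exists because there are finitely many coordinates.

\begin{lemma}\label{lemLimsup}
Let $\mathcal T_a$ be Polish.
\begin{enumerate}
\item Every $x$ has a punctured $a$-neighbourhood on which both $h$ and $\ell_ah$ are at most $\ell_ah(x)$.
\item Every fibre of $\ell_ah$ is a Polish subspace of $(X,\mathcal T_a)$.
\item We have $h(x)\leq\ell_ah(x)$ for all but countably many $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
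Item 1 holds because punctured neighbourhoods are open.
It implies that the preimage under $\ell_ah$ of a downward closed set is open.
Each fibre is a difference of two such preimages, which gives 2.
If $h(x)\not\leq\ell_ah(x)$, then some coordinate of $h$, restricted to some member of a fixed countable base, has a strict maximum at $x$.
The coordinate and the basic set determine $x$, which gives 3.
\end{proof}

\begin{lemma}\label{lemSelect}
Let $X$ be a Polish $\Lam$-space, $x_0\in X$, and $s$ a finite tuple of ordinal-valued functions on $X$.
There is an admissible frame on a set $W$ with $x_0\in W\subseteq X$ whose relations respect all members of $s$.
\end{lemma}

\begin{proof}
\emph{Step 1: preparing for $\mathsf G_n$.}
We extend $s$ to a tuple $s_a$ for each agent $a$.
If $\Lambda_a$ is $\sf K4$ or $\sf KD4$, put $s_a=s$.
Otherwise, work in $\mathcal T_a$ and let $m_1,\dots,m_r$ be the minimal values of $\ell_as$.
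Let $U_i$ be the interior of the set of those $x$ for which $i$ is the least index with $m_i\leq\ell_as(x)$.
These open sets are disjoint.
Their union is dense: in any non-empty open set there is a point where $\ell_as$ is minimal, and by Lemma~\ref{lemLimsup} it is constant near that point.
For the same reason, $M_i=\{x:\ell_as(x)=m_i\}$ is a non-empty open subset of $U_i$.
It is uncountable, as $\mathcal T_a$ is perfect.

Take a set of fresh atoms $O_a=\{o_1,\dots,o_r\}$ with $\val{o_i}=U_i$.
Since $\mathcal T_a$ is perfect and validates $\mathsf G_n$, the set $\Gamma_a(O_a)$ holds throughout $X$.
Let $s_a$ be $s$ followed by the characteristic functions of the truth sets of all subformulas of members of $\Gamma_a(O_a)$ and of their negations.
By induction on formulas, these new functions are constant on each $U_i$.
Consequently,
\begin{equation}\label{eqLeast}
\ell_as_a(z)\leq\ell_as_a(x)\qquad\text{for all }z\in M_i\text{ and }x\in U_i .
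\end{equation}

\emph{Step 2: relations on $X$.}
Write $\beta_a=\ell_as_a$.
Call $x$ \emph{regular} if $s_a(x)\leq\beta_a(x)$ for every $a$.
All but countably many points are regular.
In this proof an \emph{$a$-class} is a fibre of $\beta_a$.
It is \emph{large} if it contains a regular point, and \emph{small} otherwise.
By Lemma~\ref{lemLimsup}, a small $a$-class is a countable Polish subspace of $(X,\mathcal T_a)$.
Let $\rho_a(x)$ be the Cantor--Bendixson rank of $x$ in its $a$-class if that class is small, and $0$ otherwise.
Put $xR_ay$ iff
\begin{itemize}
\item $s_a(y)\leq\beta_a(x)$ and $\beta_a(y)\leq\beta_a(x)$, and
\item $\rho_a(y)<\rho_a(x)$ if $x$ and $y$ lie in the same small $a$-class.
\end{itemize}
If $\beta_a(v)\leq\beta_a(y)\leq\beta_a(x)$ and $x,v$ lie in one $a$-class, then so does $y$.
This has two consequences.
First, $R_a$ is transitive.
Second, write $v\preceq y$ if each of $s_b,\beta_b,\rho_b$, for $b\in\Ag$, is at most as large at $v$ as at $y$.
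Then $xR_ay$ and $v\preceq y$ imply $xR_av$.
Moreover, $R_a(x)$ contains a punctured $a$-neighbourhood of $x$, by Lemma~\ref{lemLimsup} and (P2).
Regular points are truthful, since all their classes are large.

\emph{Step 3: selection.}
By Dickson's lemma, there is a finite set containing $x_0$ which has an element $\preceq$-below each point of $X$.
Add to it a regular point from each large class that it meets, and a regular point $z_{o_i}$ from each of the sets $M_i$ of Step 1.
Call the result $W$, and restrict the relations to it.
Only regular points were added, so every large class meeting $W$ has a regular point in $W$.

If $wR_aw$, then the $a$-class of $w$ is large.
Any regular $z\in W$ in that class satisfies $wR_azR_aw$.
So every non-degenerate cluster contains a truthful point.

Next, $R_a$ respects each member $h$ of $s_a$.
Condition (R2) follows from the definition of $\beta_a$.
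For (R1), the hypothesis gives $y\in X$ with $wR_ay$ and $h(y)\leq\xi$, and we take $v\in W$ with $v\preceq y$.
The same argument shows that $R_a$ is serial on $W$ when $\mathcal T_a$ is perfect.

Finally, let $\Lambda_a=\mathsf{KD4G}_n$.
Applying (R1) and (R2) with $\xi=0$ to the characteristic functions, we see by induction that subformulas of members of $\Gamma_a(O_a)$ have the same truth values in $W$ as in $X$.
So $\Gamma_a(O_a)$ holds throughout $W$.
Every $w\in W\cap U_i$ satisfies $wR_az_{o_i}$, by~\eqref{eqLeast} and the regularity of $z_{o_i}$.
By Lemma~\ref{lemConn}, $(W,R_a)$ validates $\mathsf G_n$.
\end{proof}

\begin{theorem}\label{thmMu}
Under the hypotheses of Theorem~\ref{thmPDL}, its conditions 2--5 are equivalent for every $\varphi\in\mathcal L^\mu$.
\end{theorem}

\begin{proof}
We have $2\Rightarrow3\Rightarrow4\Rightarrow5$ as before.
Lemmas~\ref{lemSig} and~\ref{lemSelect}, applied to $\neg\varphi$, give $5\Rightarrow2$.
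\end{proof}

\section{Decidability Results}\label{secDec}

Lemma~\ref{lemSelect} gives no bound on the size of the frame, so decidability requires another argument.
As in~\cite{DF}, we present transitive relations as transitive closures of arbitrary ones.
To handle connectedness we translate into the \emph{guarded fixed point logic} of Gr\"adel and Walukiewicz~\cite{GW}.
This is relational first-order logic with equality and with least and greatest fixed points, subject to two restrictions.
Each block of quantifiers is relativised to an atom of the signature which contains all free variables of its scope, and fixed points have no first-order parameters.
The \emph{width} of a sentence is the largest number of free variables in a subformula.
B\'ar\'any and Boja\'nczyk~\cite{BB} proved that, for sentences of bounded width, satisfiability in finite structures is decidable in {\sc ExpTime}.

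\begin{lemma}\label{lemGF}
For fixed $\Ag$ and $\Lam$, satisfiability on admissible frames is in {\sc ExpTime}, both for $\mathcal L^\mu$ and for $\mathcal L^*$.
\end{lemma}

\begin{proof}
We code a world by a tuple which also names one point in each component of its sets of successors.
Let $I$ consist of $0$ and the pairs $(a,i)$ with $\Lambda_a=\mathsf{KD4G}_n$ and $1\leq i\leq n$.
Bold letters denote $I$-tuples.
The signature has predicates $W$, $B$, $F_a$ and $p$ (for atoms $p$) of one tuple, $E_a$ of two tuples, and $G$ of three.
We take $F_a$ to be empty when $\Lambda_a$ is $\sf K4$ or $\sf KD4$.
Consider the following conditions, for each $a$.
\begin{enumerate}
\item[(i)] $F_a\subseteq B\subseteq W$ and $E_a\subseteq W\times W$. The relation $E_a$ is reflexive on $B$, and is serial on $W$ unless $\Lambda_a=\sf K4$.
\item[(ii)] Every infinite $E_a$-path meets $B$.
\item[(iii)] If $\Lambda_a=\mathsf{KD4G}_n$, then $E_a$ is contained in the least relation $Z$ such that $Z(\mathbf w,\mathbf v)$ holds whenever
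\[
F_a(\mathbf v)\wedge\bigvee_{i=1}^nv_{a,1}=w_{a,i}
\]
or
\[
\exists\mathbf u\,\big(G(\mathbf w,\mathbf v,\mathbf u)\wedge E_a(\mathbf w,\mathbf u)\wedge(E_a(\mathbf v,\mathbf u)\vee E_a(\mathbf u,\mathbf v))\wedge Z(\mathbf w,\mathbf u)\big).
\]
\end{enumerate}
These are guarded fixed point sentences of width at most $3|I|$.
The predicate $G$ serves only as a guard.
Let $J_a$ relate any two members of $F_a$ which have the same $(a,1)$-coordinate, and let $R_a$ be the transitive closure of $E_a\cup J_a$.

In a finite structure satisfying (i)--(iii) with $W\neq\varnothing$, the frame $(W,(R_a)_{a\in\Ag})$ is admissible.
Indeed, every cycle of $E_a\cup J_a$ meets $B$, and the points of $B$ are truthful.
For $\mathsf G_n$, it suffices to consider $\mathbf w\notin B$.
Each component of $R_a(\mathbf w)$ then meets $E_a(\mathbf w)$.
By (iii), it contains a member of $F_a$ whose $(a,1)$-coordinate is among $w_{a,1},\dots,w_{a,n}$.
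Members with the same coordinate are $J_a$-related, so there are at most $n$ components.

Conversely, every admissible frame arises in this way.
Let $B$ be its set of truthful points and let $G$ be total.
Obtain $E_a$ from $R_a$ by deleting all edges, including loops, between non-truthful points of the same cluster.
Then (ii) holds, and by admissibility $R_a$ is the transitive closure of $E_a$.
If $\Lambda_a=\mathsf{KD4G}_n$, let $F_a$ contain one truthful point from each $R_a$-cluster which has no successors outside itself.
Every component of $R_a(w)$ meets $F_a$.
Identify $w$ with a tuple such that $w_0=w$ and the points $w_{a,1},\dots,w_{a,n}\in F_a\cap R_a(w)$ represent all components.
For $w\in F_a$ this forces $w_{a,1}=w$, so $J_a$ adds no edges.
It remains to check (iii), that is, that each point of $E_a(w)$ is joined to some $w_{a,i}$ by an undirected $E_a$-path inside $E_a(w)$.
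If $w$ is $R_a$-irreflexive, then $E_a(w)=R_a(w)$, and each $R_a$-edge in this set can be replaced by an $E_a$-path in it.
If $w$ is $R_a$-reflexive, a truthful point of its cluster belongs to $E_a(w)$ and has an $E_a$-edge to every point of that set, including $w_{a,1}$.

Now apply the standard translation to a formula $\varphi\in\mathcal L^\mu$, with tuples in place of variables.
Since $E_a$ is reflexive on $F_a$, we may replace $\dm a\psi$ by
\[
\dm{E_a}\,\mu Y.\big(\psi\vee\dm{E_a}Y\vee\dm{J_a}Y\big),
\]
and treat $[a]$ dually.
The modality $\dm{E_a}$ is guarded by $E_a$.
To express $\dm{J_a}Y$ at $\mathbf w$, assert $F_a(\mathbf w)$ and requantify all coordinates except $w_{a,1}$, with $F_a$ as the guard.
Conjoin (i)--(iii) with the statement that some member of $W$ satisfies the translation of $\varphi$.
The resulting sentence has linear size and bounded width, and it has a finite model iff $\varphi$ is satisfiable on an admissible frame.

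For $\mathcal L^*$ we must avoid the duplication of subformulas caused by $\cup$.
The formula $\dm\alpha\psi$ is a component of a simultaneous least fixed point, with one variable $Z_q$ for each state $q$ of a linear-size automaton for $\alpha$, in which $\psi$ occurs once.
We code this system by a single fixed point $Z$ with one extra argument.
Add disjoint unary predicates $S_q$ and a predicate $H$, and require that for each $\mathbf w\in W$ and each $q$ there be $y\in S_q$ with $H(\mathbf w,y)$.
Then read $Z_q(\mathbf w)$ as $\exists y\,(H(\mathbf w,y)\wedge S_q(y)\wedge Z(\mathbf w,y))$.
The translation is now polynomial and still has bounded width.
In both cases the theorem of~\cite{BB} applies.
\end{proof}

\begin{theorem}
Fix a finite set of at least two agents, and for each agent $a$ a space $P_a$ which is ample for $\Lambda_a$.
For both $\mathcal L^*$ and $\mathcal L^\mu$, validity over Polish $\Lam$-spaces is {\sc ExpTime}-complete.
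The same holds over the spaces in which each $(X,\mathcal T_a)$ is homeomorphic to $P_a$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thmMu} and Lemma~\ref{lemGF}.
By Corollary~\ref{corClosure} and the finite model property used in its proof, the fragment with modalities $[a^*]$, $[b^*]$, $[a^*\cup b^*]$ and $[(a^*\cup b^*)^*]$ is two-agent $\sf S4$ with common knowledge.
This logic is {\sc ExpTime}-hard~\cite{HM}.
\end{proof}

\section{Concluding remarks}

Agents with Polish topologies interact because each of them can wrongly believe a given proposition at only countably many worlds.
We have seen that, for $\sf PDL$, the Cantor--Bendixson axioms express everything that follows from this.
By Example~\ref{exDisagree}, neither separability nor complete metrisability can be dropped.
In particular, two agents can tell the rationals from the irrationals, although these spaces have the same unimodal logic $\sf KD4$.

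For the $\mu$-calculus we have determined the finite frames and the complexity, but we have not given an axiomatisation.
Since this language can define the scattered part of a set, it is possible that finitely many interaction axioms suffice there.

Adding the universal modality would raise a new issue.
In a compact metric space a set is finite iff its derivative is empty, so agents with such topologies would have to agree on finiteness as well as on countability.
We leave the resulting logics open.

\begin{thebibliography}{99}

\bibitem{Au} R.~J. Aumann. Agreeing to disagree. \emph{Annals of Statistics} 4, 1976.

\bibitem{BBF} A.~Baltag, N.~Bezhanishvili and D.~Fern\'andez-Duque. The topological mu-calculus: completeness and decidability. \emph{Journal of the ACM} 70, 2023. arXiv:2105.08231.

\bibitem{BB} V.~B\'ar\'any and M.~Boja\'nczyk. Finite satisfiability for guarded fixpoint logic. \emph{Information Processing Letters} 112, 2012.

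\bibitem{BBCS} J.~van Benthem, G.~Bezhanishvili, B.~ten Cate and D.~Sarenac. Multimodal logics of products of topologies. \emph{Studia Logica} 84, 2006.

\bibitem{vBS} J.~van Benthem and D.~Sarenac. The geometry of knowledge. In \emph{Aspects of Universal Logic}, 2004.

\bibitem{BEG} G.~Bezhanishvili, L.~Esakia and D.~Gabelaia. Some results on modal axiomatization and definability for topological spaces. \emph{Studia Logica} 81, 2005.

\bibitem{BRV} P.~Blackburn, M.~de Rijke and Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{BN} G.~Bonanno and K.~Nehring. Assessing the truth axiom under incomplete information. \emph{Mathematical Social Sciences} 36, 1998.

\bibitem{DF} M.~Di\'eguez and D.~Fern\'andez-Duque. Common knowledge always, forever. arXiv:2602.13914, 2026.

\bibitem{GH} R.~Goldblatt and I.~Hodkinson. Spatial logic of modal mu-calculus and tangled closure operators. arXiv:1603.01766, 2016.

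\bibitem{GW} E.~Gr\"adel and I.~Walukiewicz. Guarded fixed point logic. In \emph{Proceedings of LICS}, 1999.

\bibitem{HM} J.~Y. Halpern and Y.~Moses. A guide to completeness and complexity for modal logics of knowledge and belief. \emph{Artificial Intelligence} 54, 1992.

\bibitem{Hu} G.~E. Hughes. Every world can see a reflexive world. \emph{Studia Logica} 49, 1990.

\bibitem{Ke} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Ko} D.~Kozen. A finite model theorem for the propositional $\mu$-calculus. \emph{Studia Logica} 47, 1988.

\bibitem{KP} D.~Kozen and R.~Parikh. An elementary proof of the completeness of PDL. \emph{Theoretical Computer Science} 14, 1981.

\bibitem{Kr} P.~Kremer. The incompleteness of $\mathsf{S4}\oplus\mathsf{S4}$ for the product space $\mathbb R\times\mathbb R$. \emph{Studia Logica} 103, 2015.

\bibitem{LB} J.~G. Lucero-Bryan. The d-logic of the real line. \emph{Journal of Logic and Computation} 23, 2013.

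\bibitem{MT} J.~C.~C. McKinsey and A.~Tarski. The algebra of topology. \emph{Annals of Mathematics} 45, 1944.

\bibitem{PU} D.~Pearce and L.~Uridia. The topology of common belief. In \emph{The Cognitive Foundations of Group Attitudes and Social Interaction}. Springer, 2015.

\bibitem{Sh90} V.~Shehtman. Derived sets in Euclidean spaces and modal logic. ITLI Prepublication X-90-05, University of Amsterdam, 1990.

\bibitem{Sh00} V.~Shehtman. \emph{Modal Logics of Topological Spaces}. Habilitation thesis, Moscow, 2000.

\bibitem{St} C.~Steinsvold. \emph{Topological Models of Belief Logics}. PhD thesis, City University of New York, 2007.

\bibitem{SE} R.~S. Streett and E.~A. Emerson. An automata theoretic decision procedure for the propositional mu-calculus. \emph{Information and Computation} 81, 1989.

\end{thebibliography}

\end{document}
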